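# Three-Dimensional Online Linear Programming in Logarithmic Time

Claude

*Autonomous unpublished manuscript*

We show how to maintain $n$ halfspaces in $\mathbb R^3$ under insertions so that any linear function can be minimized over their intersection in $O(\log n)$ expected time. For every order of insertion, an insertion takes $O(\log n)$ expected amortized time and the expected space is linear. The answers are always correct, and the query time is optimal. We also give a deterministic structure with $O(\log n)$ worst-case query time and polylogarithmic amortized insertion time. The best query bounds we know of with polylogarithmic insertion time were $O(\log^2 n\log\log n)$ with randomization and $O(\log^3 n/\log\log\log n)$ without. Our results are for the real RAM, with a fixed bounding box and halfspaces in general position.

## 1. INTRODUCTION

A linear program in fixed dimension can be solved in linear time. Less is known about the cost of solving it again and again as constraints arrive. In the plane one can store the feasible polygon explicitly and spend logarithmic time per operation [22]. This paper concerns the next dimension, the *three-dimensional online linear programming problem*:

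> Store a set $H$ of up to $n$ halfspaces in $\mathbb R^3$, which arrive one at a time. A query names a linear objective and asks for its minimizer over the current intersection.

Eppstein [17] solved the problem deterministically with $O(\log n)$ insertion time and $O(\log^6 n)$ query time. Chan [7] used his algorithms for planar convex programming to reach $O(\log^3 n/\log\log n)$ per insertion and $O(\log^3 n/\log\log\log n)$ per query. With randomization he obtained $O(\log^2 n)$ per insertion and $O(\log^2 n\log\log n)$ per query, and he asked how far these results can be improved. Later structures also allow arbitrary deletions, but their queries are slower: the bound in [9] is $O(\log^4 n\,(\log\log n)^{O(1)})$.

Two obstacles stand in the way of logarithmic time. First, the feasible polytope is too expensive to store explicitly, since insertions can force $\Omega(\sqrt n)$ amortized structural changes [3]. Second, the logarithmic method of Bentley and Saxe [5], used in [7, 17], leaves about $\log n$ static polytopes to be searched, and fractional cascading [12] does not extend to general planar subdivisions [13]. Iacono and Nekrich [21] recently overcame these obstacles for planar nearest neighbors, with $O(\log n)$ query time and $O(\log^{1+\varepsilon}n)$ amortized insertion time. That problem is decomposable: its answer is the best of the answers for the separate pieces. A linear programming query is not, because its optimum may be defined by three different pieces.

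We prove the following for the real RAM, assuming a fixed bounding box and general position.

- Queries can be answered in $O(\log n)$ worst-case time by a deterministic structure with polylogarithmic amortized insertion time (Theorem 5.1).
- With Las Vegas randomization, $O(\log n)$ expected query time, $O(\log n)$ expected amortized insertion time, and $O(n)$ expected space can be achieved together (Theorem 6.3).

Even for a static polytope, a query must distinguish among $\Omega(n)$ vertices, each optimal for an open set of objectives. This takes $\Omega(\log n)$ steps on average in an algebraic computation tree. Theorem 6.3 therefore determines the randomized amortized cost per operation of the problem.

We also use the logarithmic method, but we preprocess each piece against all older pieces. The main new ingredient is geometric. Given $N$ distinguished facets of a polytope with $n$ facets, we inscribe a polytope with $N\log^{O(1)}n$ vertices such that any open halfspace missing it meets only $O(1)$ distinguished facets. The construction takes $N\log^{O(1)}n$ time, although the distinguished facets may have many more edges than that. Optimizing over the inscribed polytope then reduces a whole piece to $O(1)$ candidate constraints. The inscribed polytopes of successive pieces can be linked so that the search never restarts.

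Several other ingredients come from earlier work. Barba and Langerman [4] combined inner and outer hierarchies to test two polytopes for intersection in logarithmic time. We use Clarkson's reweighting and sampling methods [14], which were applied to linear programming queries in [6]. Our witnesses come from Chan's algorithm for intersecting polytopes [8], and we use planar separators in the manner of [2, 21].

Section 2 fixes notation and collects tools. Section 3 solves the small linear programs that arise during a query, and Section 4 constructs the inscribed polytopes. Sections 5 and 6 prove the two main theorems, and Section 7 lists open questions.

## 2. PRELIMINARIES

### 2.1. *Conventions*

All points under discussion lie in a fixed box $\square$. For a set $S$ of closed halfspaces, let $P(S)=\square\cap\bigcap_{h\in S}h$. *General position* means that, among the planes bounding $\square$ and the inserted halfspaces, those through any one point have linearly independent normals. Thus for $S\subseteq H$, a nonempty $P(S)$ has interior points, and every plane of $S$ that touches it defines a facet. We assume nothing about the objectives or about the objects we construct.

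Polytopes are convex, full-dimensional, and contained in $\square$. We identify a facet with its halfspace when we speak of satisfying or violating it. The complementary open halfspace is the *cap* of the facet. Logarithms are binary.

Given an objective, order points by objective value and then lexicographically, and denote this order by $\prec$. Let $\operatorname{opt}(S)$ be the smallest point of $P(S)$. If $P(S)$ is empty, put $\operatorname{opt}(S)=\infty$; this symbol follows every point and violates no halfspace. A *basis* of $S$ is a subset of at most four halfspaces with the same optimum. One exists by Helly's theorem. A finite optimum lies on the boundary of every member of an inclusion-minimal basis.

We use three elementary facts about a polytope $Q$.

(F1) The vertices of $Q$ in an open halfspace induce a connected subgraph of the edge graph. Dually, the facets violated by a point induce a connected subgraph of the facet adjacency graph.

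(F2) If $p\in Q$ and $y\notin Q$, the segment $py$ leaves $Q$ through a facet that $y$ violates.

(F3) If an open halfspace $Z$ misses $Q$, then $Z\cap\square$ is covered by the caps of at most four facets of $Q$. These form a basis for the problem of going as far as possible toward $Z$.

### 2.2. *Outer Approximations*

Let $|Q|$ be the number of facets of $Q$ that do not lie on the box. Their average degree in the adjacency graph is at most 12. Hence at least $|Q|/50$ of them are pairwise nonadjacent and have at most 24 edges each. Dropping these halfspaces, and keeping the box, gives the *coarsening* $Q'\supseteq Q$.

Repeated coarsening ends at $\square$ after $O(\log(|Q|+2))$ steps. This is the *hierarchy* of Dobkin and Kirkpatrick [16]; it can be built in linear time. The halfspaces dropped in one step form a *layer*. By (F1), a point of $Q'$ violates at most one member of the layer. We record this member for each vertex of $Q'$.

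A *witness* for a point $x$ in $Q$ is a set of at most four vertices of $Q$ whose convex hull contains $x$. Any $O(1)$ vertices whose hull contains $x$ yield a witness in constant time, by Carathéodory's theorem. The next lemma follows [8].

**LEMMA 2.1.** (a) *Given a witness for $x$ in $Q'$, in constant time we can find either a witness for $x$ in $Q$ or the facet of $Q$ that $x$ violates.*

(b) *Let $A$ and $B$ be intersecting polytopes defined by subsets of $H$. In linear time we can compute $A\cap B$, together with witnesses in $A$ and in $B$ for each of its vertices.*

*Proof.* (a) A halfspace violated by $x$ is violated by a witness vertex, so four tests decide whether $x\in Q$. Suppose it is. Replace each witness vertex $w\notin Q$ by the point where $xw$ leaves $Q$. The hull still contains $x$. The new point lies on the facet violated by $w$, so it can in turn be replaced by the at most 24 vertices of that facet.

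(b) Chazelle's algorithm [11] computes $A\cap B$ in linear time. For the witnesses, recurse on $A'$ and $B'$, and triangulate $A'\cap B'$ into linearly many tetrahedra without new vertices. A dropped halfspace that cuts a tetrahedron $\tau$ is violated by one of the at most 32 witness vertices of its corners. So in constant time we can compute $\tau\cap A\cap B$ and, by (a), witnesses for its vertices.

Every vertex of $A\cap B$ occurs among these points. Each of its three planes either cuts $\tau$ or passes through a corner of $\tau$, and is therefore known. A radix sort on triples of planes matches the points with the vertices of $A\cap B$. The costs decrease geometrically along the recursion. ∎

By (a), descending the hierarchy from $\square$ tests membership in $Q$ in logarithmic time. For preprocessing we also need a crude optimization routine; compare [17, 23]. A single halfspace counts here as one layer.

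**LEMMA 2.2.** *Given hierarchies with $\ell$ layers in total, the optimum over their intersection and a basis can be found in $\ell^{O(1)}$ time.*

*Proof.* Concatenate the hierarchies, each from coarse to fine. Let $h$ belong to some layer. A point of the plane $\partial h$ that satisfies the earlier layers satisfies this layer too. Otherwise, moving it slightly within the coarser polytope would give a point violating two members of the layer.

Add the layers in order, maintaining the optimum $v$. When $v$ violates a member $h$ of the next layer, recursively optimize over the earlier layers within $\partial h$. The result $v'$ is the new optimum. If $B$ is the basis of the recursive problem, then $B\cup\{h\}$ is a new basis: for a point $y\prec v'$ satisfying it, the segment $vy$ would cross $\partial h$ at a point that satisfies $B$ and precedes $v'$. The recursion has depth at most four. ∎

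### 2.3. *Inner Approximations*

We use the following result of Chan and Tsakalidis [10]. For $N$ points in $\mathbb R^3$, an $\varepsilon$-net of size $O(1/\varepsilon)$ for halfspaces can be computed deterministically in $O(N\log N)$ time. For open halfspaces, this extends to multisets by perturbation.

**LEMMA 2.3.** *Let $J$ be a polytope with $N$ vertices, and let $m\ge2$. In $O(N\log N)$ time we can find a polytope $C\subseteq J$ with $O(1+N/m)$ vertices and, for each facet $f$ of $C$, a list $L(f)$ of at most $m$ facets of $J$, such that every point violating $f$ and satisfying $L(f)$ lies in $J$.*

*Proof.* Count each vertex of $J$ with multiplicity equal to its degree. Take a net meeting every open halfspace of weight more than $m$, add four affinely independent vertices, and let $C$ be the convex hull.

The vertices of $J$ that violate a facet $f$ of $C$ have total degree at most $m$. We find them by an extreme-vertex query [16] and a graph search, using (F1). If there are none, $f$ is a facet halfspace of $J$, and we put $L(f)=\{f\}$. Otherwise let $L(f)$ consist of the facets incident to them. If $y\notin J$ violates $f$, apply (F2) to the segment from one of these vertices to $y$. The exit point violates $f$, so $y$ violates a member of $L(f)$. ∎

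We call $C$, with its lists, an *$m$-core* of $J$.

## 3. LINEAR PROGRAMMING OVER SMALL PREPROCESSED SETS

A query will solve about $\log n/\log\log n$ programs of polylogarithmic size, and each must take $O(\log\log n)$ time. Most of their constraints come from lists that we can afford to preprocess in polynomial time. One set of constraints, however, is discovered during the query and must be preprocessed almost linearly.

A *guard* for a set $U$ of halfspaces works in rounds. In each round it displays $O(1)$ members of $U$, and is then fed a point satisfying them. The following construction tabulates Clarkson's reweighting method [14].

**LEMMA 3.1.** *Fix $\varepsilon>0$. Let $|U|\le M$, where $M\ge2$, and put $T=\lceil\log M\rceil$. In $M^{O(1)}$ time we can build a guard that takes constant time per round, and for which each member of $U$ is violated by at most $\varepsilon(t+T)$ of the first $t$ points fed.*

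*Proof.* Put $\beta=4^{\lceil1/\varepsilon\rceil}$. We build a tree of depth $T$ whose nodes carry weights on $U$, all equal to 1 at the root. A node displays a constant-size subset $D$ such that every point satisfying $D$ violates at most a $1/(4\beta)$ fraction of the weight. Such a set exists by the $\varepsilon$-net theorem [20] and can be found by exhaustive search.

Triangulate $P(D)$ into $O(1)$ simplices and create a child for each. In the child, multiply by $\beta$ the weight of every halfspace violated by a vertex of the simplex. The total weight at most doubles. The tree has $M^{O(1)}$ nodes.

When fed a point, the guard moves to a child whose simplex contains it. The total weight at a leaf is at most $M2^T\le4^T$, so no halfspace was violated more than $\varepsilon T$ times on the way there. At a leaf, the guard returns to the root. ∎

**LEMMA 3.2.** *Let $M,N\ge2$. A set of at most $M$ halfspaces can be* tabulated *in $M^{O(1)}$ time, and a set $X$ of at most $N$ halfspaces with $P(X)$ full-dimensional can be* prepared *in $O(N\log N)$ time, so that the following holds. Given one prepared set, $O(1)$ tabulated sets, a set $E$ of $O(1)$ further halfspaces, and an objective, we can compute the optimum and a basis of their union deterministically in $O(\log M+\log N)$ time.*

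*Proof.* Suppose that Lemma 3.1 with $\varepsilon=1/16$ takes $O(M^a)$ time. Put $\gamma=1/(2a+2)$ and $m_i=m_0^{(1+\gamma)^i}$, where $m_0$ is a large constant.

*Preprocessing.* Let $K_0=P(X)$. While $K_i$ has more than $m_i$ facets, let $K_{i+1}$ be an $m_i$-core of $K_i$, and build a guard with $\varepsilon=1/16$ for each list. For the last polytope $K_r$, build such a guard for the list of all its facets.

If $K_i$ has $N_i$ vertices, then $N_{i+1}\le N_i/\sqrt{m_i}$, and so
$$N_i\le N_0(m_0/m_i)^{a+1}.$$
Hence the guards cost $\sum_iO(N_im_i^a)=O(N)$, the cores cost $O(N\log N)$, and $m_r=O(N)$. Put $T_i=\lceil\log m_i\rceil$. There is an absolute constant $c$ with $T_0+\dots+T_i\le cT_i$ for all $i$.

To tabulate a set, build a guard for it with $\varepsilon=1/(16c)$. Put $T=\lceil\log M\rceil$.

*The algorithm.* Let $U$ be the union of the tabulated sets. Their guards are started once and run throughout. We execute stages $r,r-1,\dots,0$. Stage $i$ produces a value $q_i$, a set $E_i\subseteq E\cup U$, and a set $F_i$ of facets of $K_i$, with
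$$q_i=\operatorname{opt}(E_i\cup F_i),\qquad |E_i|+|F_i|\le4.$$

For $i<r$, stage $i$ uses the lists $L(f)$ with $f\in F_{i+1}$. Stage $r$ uses the list of all facets of $K_r$, and $E_{r+1}=\emptyset$. The stage resets the guards of its lists and performs $T_i$ rounds. A round computes the optimum of $E\cup E_{i+1}$ together with everything displayed by these guards and by the guards of $U$. If the optimum is finite, it is fed to all of them. Let $q_i$ be the largest optimum of the stage. Split its basis into $F_i$, the part from the lists, and $E_i$, the rest.

Whenever stage 0 finishes, we have a *completion*. We record $q_0$ and its basis. We then *blame* the stage $i$ whose $q_i$ is smallest, taking the largest such $i$, and execute stages $i,\dots,0$ again. Running minima identify $i$ in constant time. We stop at the first completion after more than $2cT_r+T$ rounds, and return the largest recorded value. The total time is $O(T_r+T)$.

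*Correctness.* Let $v$ be the true optimum, and let $B$ be the part of a basis for $v$ that lies in $U$. Every recorded value is at most $v$. Consider a completion with $q_0\prec v$ that blames stage $i$. Then $q_i\prec v$, and $q_i\prec q_{i+1}$ if $i<r$. Let $\Lambda$ be the union of the lists of that stage, and put
$$w=\operatorname{opt}(E\cup E_{i+1}\cup B\cup\Lambda).$$

We claim that $w\succ q_i$. Suppose not. If $i<r$, then $w\prec q_{i+1}$, so $w$ violates a member of $F_{i+1}$, and Lemma 2.3 gives $w\in K_i$. If $i=r$, then $w\in K_i$ directly. Thus $w$ satisfies $X\cup E\cup B$, and $w\succeq v\succ q_i$, a contradiction.

Each of the $T_i$ points of the stage therefore violates a member of a fixed basis for $w$, and this member lies in $B\cup\Lambda$. The at most four members from $\Lambda$ are violated at most $T_i/8$ times each. So at least $T_i/2$ of the points violate $B$.

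Now consider a completion after $t$ rounds, and suppose that all earlier completions had $q_0\prec v$. An execution of a stage is blamed at most once, and blaming stage $i$ causes at most $cT_i$ further rounds. The guards of $U$ allow at most $4(t+T)/(16c)$ rounds that violate $B$. Hence
$$t\le cT_r+2c\cdot\frac{4(t+T)}{16c},$$
which gives $t\le2cT_r+T$. So $v$ is recorded before we stop. ∎

## 4. INSCRIBED POLYTOPES THAT ISOLATE FACETS

Let $\mathcal F$ be a set of facets of a polytope $P$. The *trace* of an open halfspace is the set of members of $\mathcal F$ that it meets. We want a small polytope inside $P$ such that every open halfspace missing it has a small trace.

### 4.1. *Two Consequences of Planarity*

Both lemmas below use the same device. Given two or more facets, shrink each slightly toward a point of its relative interior, and take the convex hull. The shrunken polygons are pairwise disjoint facets of this hull and contain all its vertices. Color each vertex by its polygon.

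**LEMMA 4.1.** *On any three facets of $P$ there are six points such that every open halfspace meeting all three facets contains one of the points.*

*Proof.* Form the hull of the three shrunken facets, and triangulate its other facets without new vertices. At most two triangles have all three colors. Otherwise, placing a node in each of three such triangles and contracting the polygons would give a planar $K_{3,3}$.

Let an open halfspace $Z$ meet all three polygons. By (F1), some color, say the first, is joined to both other colors by edges inside $Z$. The vertices of the first color in $Z$ form a path along their polygon. List the edges that leave the polygon from this path, in their order around the polygon. Two consecutive edges bound a common triangle, and the far ends include both other colors. Where the color of the far end changes, the two edges share their near end. Thus $Z$ contains a vertex of a three-colored triangle.

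This gives six points for the shrunken facets. Let the shrinking tend to zero along a sequence for which the six points converge. If $Z$ meets the three original facets, so does an open halfspace $Z'$ whose closure lies in $Z$. Eventually $Z'$ meets the shrunken facets too, so $Z$ contains a limit point. ∎

**LEMMA 4.2.** *For constant $g$, there are $O(|\mathcal F|)$ distinct nonempty traces of size at most $g$.*

*Proof.* On a subfamily of $s$ facets there are at most $3s$ traces of size two. To see this, choose a halfspace for each such trace, and shrink so little that it still meets both polygons. By (F1), an edge of the hull joins the two polygons. Contracting the polygons leaves a planar graph containing all these pairs.

Call two facets *linked* if they lie in a common trace of size at most $g$. Following [15], keep each member of a subfamily with probability $1/2$. A linked pair in the subfamily becomes a trace on the sample with probability at least $2^{-g}$. So any $s$ facets span at most $3\cdot2^gs$ links. We can therefore order $\mathcal F$ so that each facet is linked to $O(1)$ later ones. Each facet is then the first member of $O(1)$ traces of size at most $g$. ∎

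### 4.2. *The Construction*

Now suppose that $P$ is given only as an intersection of hierarchies with $\ell=O(\log^2n)$ layers in total. Members of $\mathcal F$ are given by their halfspaces. By Lemma 2.2, each of the following takes polylogarithmic time:

- finding a relative interior point of a facet;
- finding a point of a facet in a given open halfspace, if there is one;
- finding a tetrahedron $\Delta\subseteq P$, which we now fix.

We do not compute the points of Lemma 4.1. They serve to bound the length of a greedy process.

**LEMMA 4.3.** *Given $O(1)$ facets of $P$, in polylogarithmic time we can find $O(\ell)$ points of $P$ such that every open halfspace avoiding the points meets at most eight of the facets.*

*Proof.* For each given facet $F$, choose a relative interior point $o$. Let $F^{(i)}$ be the polygon cut out of the plane of $F$ by the box and the first $i$ layers, so that $F^{(\ell)}=F$. We divide the plane into sectors by rays from $o$. Each sector carries a *depth* $i$ such that its intersection with $F^{(i)}$ is a triangle with apex $o$. Initially the rays pass through the vertices of $F^{(0)}$, and all depths are zero.

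A sector of depth $i<\ell$ is *split* as follows. Each of the two outer corners of its triangle violates at most one member of layer $i+1$, and no other member cuts the triangle. Cut the triangle by these halfspaces. Draw rays through the at most two new vertices inside the sector, and give the resulting sectors depth $i+1$.

The *chosen points* are the vertices of $\Delta$, the points $o$, and the points where the rays leave their facets. Suppose that an open halfspace $Z$ avoids the chosen points and meets $F$. Then the convex set $Z\cap F$ avoids all rays, so it lies inside one sector. That sector has depth less than $\ell$, since otherwise its intersection with $F$ would be spanned by chosen points.

As long as some cap of the hull of the chosen points meets three of the facets, split the corresponding sector in each of the three. Lemma 4.1, applied to all triples, gives $O(1)$ special points. Each iteration increases the depth of the sector containing some special point on some facet. Hence there are $O(\ell)$ iterations.

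At the end each cap meets at most two of the facets, and (F3) finishes the proof. ∎

**THEOREM 4.4.** *Let $P$ be given by hierarchies with $O(\log^2n)$ layers, and let $\mathcal F$ be a set of $N\le n$ of its facets. In $(N+1)\log^{O(1)}n$ deterministic time we can construct a polytope $I\subseteq P$ with $O((N+1)\log^3n)$ vertices such that every open halfspace missing $I$ meets at most 32 members of $\mathcal F$. Given the halfspace, these members can be listed in polylogarithmic time.*

*Proof.* With $I$ we store its hierarchy and the trace of each of its caps. To list the trace of a halfspace missing $I$, cover it by four caps using (F3) and Lemma 2.2, and test the facets in their traces.

If $N\le32$, take $I=\Delta$. Otherwise split $\mathcal F$ into halves, recursively construct $I_1$ and $I_2$, and let $I_0=\operatorname{conv}(I_1\cup I_2)$. A cap of $I_0$ misses both $I_1$ and $I_2$, so its trace has size at most 64 and can be listed. By Lemma 4.2, only $O(N)$ of these traces are distinct. Apply Lemma 4.3 once to each distinct trace, and let $I$ be the hull of $I_0$ and all the resulting points.

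Let $Z$ be an open halfspace missing $I$. Within the box it is covered by four caps of $I_0$, and it meets at most eight facets from the trace of each. So it meets at most 32 members of $\mathcal F$. The traces of the caps of $I$ are listed with the help of $I_1$ and $I_2$.

Each level of the recursion adds $O(N\ell)$ points and takes $N\log^{O(1)}n$ time. ∎

## 5. LOGARITHMIC QUERY TIME

We may assume that $n$ is known and large, by rebuilding whenever the number of halfspaces doubles. We may also assume that $P(H)\neq\emptyset$. Before inserting $h$, we optimize in the direction of its normal to test whether $P(H)\cap h$ is empty. If it is, every later answer is $\infty$.

For use in Section 6 we allow *extended queries*. Such a query supplies an objective and a set $X$ of $s$ halfspaces with $P(H\cup X)$ full-dimensional, and asks for $\operatorname{opt}(H\cup X)$. An ordinary query has $s=0$.

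**THEOREM 5.1.** *For up to $n$ halfspaces in general position and a fixed bounding box, there is a deterministic structure that performs the first $t$ insertions in $(t+1)\log^{O(1)}n$ total time and answers a linear programming query in $O(\log n)$ worst-case time. An extended query takes $O(\log n+s^2)$ time.*

The proof occupies the next two subsections.

### 5.1. *The Data Structure*

Let $b=\lceil\log n\rceil$, and let $k=O(\log n/\log\log n)$ be the least integer with $b^k>n$. Write $|H|=\sum_{j<k}a_jb^j$ in base $b$. As in [5], divide $H$, from newest to oldest, into sets $S_0,\dots,S_{k-1}$ with $|S_j|=a_jb^j$. Put
$$P_j=P(S_j\cup\dots\cup S_{k-1}),\qquad P_k=\square.$$
We store a hierarchy for each $P(S_j)$. The polytopes $P_j$ are not constructed.

Level $j$ also stores a polytope $J_j\subseteq P_j$ and a $b^2$-core $C_j$ of $J_j$, whose lists are tabulated as in Lemma 3.2. We take $J_k=\square$. For $j<k$, apply Theorem 4.4 to the facets of $P_j$ defined by members of $S_j$, obtaining $I_j$, and put
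$$J_j=\operatorname{conv}\bigl(I_j\cup(C_{j+1}\cap P(S_j))\bigr).$$
The second set in the union may be degenerate or empty. It lies in $P_{j+1}\cap P(S_j)=P_j$.

If $J_j$ has $N_j$ vertices, then $N_j=O(b^{j+1}\log^3n+N_{j+1}/b^2)$. Hence $N_j=O(b^{j+1}\log^3n)$. In particular $J_0$ has polylogarithmic size, and we tabulate the set of all its facets.

For $j<k$ and each facet $f$ of $J_j$ we store two sets. The set $D(f)$ consists of at most four facets of $C_{j+1}$, and $G(f)$ consists of $O(1)$ halfspaces containing $P_j$. They have the following properties.

(P1) A point that satisfies $G(f)$ and violates $f$ violates a member of $D(f)$.

(P2) $G(f)$ contains every $h\in S_j$ that defines a facet of $P_j$ meeting the cap of $f$.

(P3) A point of $P_{j+1}$ that satisfies $G(f)$ and violates $f$ lies in $P_j$.

For (P1), note that all of $C_{j+1}\cap P(S_j)$ satisfies $f$. Lemma 2.2 yields at most four constraints of this set that already imply $f$ within the box. We put those from $S_j$ into $G(f)$ and the others into $D(f)$.

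For (P2), the cap of $f$ misses $I_j$, so we add the at most 32 halfspaces listed by Theorem 4.4.

For (P3), if the cap misses $P_j$, add $f$ itself to $G(f)$, which makes the statement vacuous. Otherwise let $p\in P_j$ lie in the cap, and suppose that $y\in P_{j+1}\setminus P_j$ violates $f$. By (F2), the segment $py$ leaves $P_j$ through a facet that $y$ violates. This facet is defined by a member of $S_j$ and meets the cap. By (P2), $y$ violates $G(f)$.

Level $j$ depends only on $S_j,\dots,S_{k-1}$. After an insertion we rebuild, in decreasing order, the levels $j$ for which $b^j$ divides $|H|$. Rebuilding level $j$ costs $b^{j+1}\log^{O(1)}n$, and building the empty structure costs $\log^{O(1)}n$. This gives the stated insertion time.

### 5.2. *The Query Algorithm*

We make five *passes*, enlarging $X$ after each. The added halfspaces contain $P_0$, so they do not change the answer $v=\operatorname{opt}(H\cup X)$.

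A pass begins by preparing $X$ as in Lemma 3.2. It computes values $q_0,\dots,q_k$, each with a basis $E_j\cup F_j$ in which $F_j$ consists of facets of $J_j$. The value $q_0$ is the optimum of $X$ and the facets of $J_0$, and $E_0$ is the part of its basis from $X$. For $j<k$, put
$$G_j=\bigcup_{f\in F_j}G(f),\qquad \Lambda_j=\bigcup_{f\in F_j}\ \bigcup_{f'\in D(f)}L(f'),$$
and compute
$$q_{j+1}=\operatorname{opt}(X\cup E_j\cup G_j\cup\Lambda_j).$$
Let $F_{j+1}$ be the part of the basis from $\Lambda_j$, and $E_{j+1}$ the rest. This program consists of the prepared set, at most 16 tabulated lists, and $O(1)$ other halfspaces, so Lemma 3.2 applies.

Let $Y=G_0\cup\dots\cup G_{k-1}$. Call $q_j$ a *record* if it is finite and precedes every $q_i$ with $i<j$. The pass *accepts* the records that satisfy $Y$, testing them in a hierarchy for $P(Y)$. It then replaces $X$ by $X\cup Y$. After five passes we return the smallest accepted point, or $\infty$ if there is none.

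We always have $|X|\le s+O(k)$. So the total time is
$$O\bigl((s+k)\log(s+\log n)\bigr)=O(\log n+s^2).$$

For correctness, note that $E_j\subseteq X\cup Y$ and that the following hold in each pass.

(I1) A point that satisfies $E_j$ and precedes $q_j$ violates a member of $F_j$.

(I2) A record $q_j$ lies in $J_j$.

Statement (I1) holds because $E_j\cup F_j$ is a basis, and (I2) is clear for $j=0$. For $j>0$, a record $q_j$ violates some $f\in F_{j-1}$ by (I1), and hence some $f'\in D(f)$ by (P1). It satisfies $L(f')$, so it lies in $J_j$ by Lemma 2.3.

*Every accepted point is feasible.* An accepted record $q_j$ satisfies $X\cup Y$ and lies in $P_j$ by (I2). For each $i<j$ it violates some $f\in F_i$ by (I1), and it satisfies $G(f)\subseteq Y$. Applying (P3) for $i=j-1,\dots,0$ shows that $q_j\in P_0$.

*The optimum is accepted.* Fix an inclusion-minimal basis $B$ of the original set $H\cup X$. We show that each pass either accepts $v$ or adds a new member of $B$ to $X$. Since $|B|\le4$, five passes then suffice.

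Let $j^*$ be the least index for which $S_{j^*}$ contains a member of $B\setminus X$, and put $j^*=k$ if $B\subseteq X$. A record $q_j$ with $j\le j^*$ satisfies $X$ and lies in $P_j$, so it satisfies $B$. Hence none of $q_0,\dots,q_{j^*}$ precedes $v$. If one of them equals $v$, the first such is a record, and it is accepted.

Otherwise $v\prec q_{j^*}$. Since $v$ satisfies $X\cup Y$, it violates some $f\in F_{j^*}$ by (I1). This excludes $j^*=k$, because $J_k=\square$. Take $h\in(B\setminus X)\cap S_{j^*}$. The point $v$ lies on $\partial h$, so by general position $h$ defines a facet of $P_{j^*}$ containing $v$. By (P2), $h\in G(f)\subseteq Y$. This proves Theorem 5.1. ∎

*Remark.* The theorem extends to deletions whose times are announced at insertion, the setting also treated in [7, 17]. Divide time into aligned windows of $b^j$ updates. For $j<k$, let $S_j\cup\dots\cup S_{k-1}$ consist of the halfspaces present throughout the current window of length $b^j$. Then $|S_j|\le b^{j+1}$, and level $j$ is rebuilt once per window. While some $P_j$ is empty, we skip that level and the lower ones and answer $\infty$. Queries still take $O(\log n)$ time, and updates take polylogarithmic amortized time.

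## 6. LOGARITHMIC INSERTION TIME

To make insertions cheap, we apply Theorem 5.1 only to sparse subsets of $H$. The optimum of such a subset will violate a few other halfspaces, and we must find them within the same time bound. Put
$$\lambda=\lceil\tfrac13\log\log n\rceil,\qquad \rho=2^\lambda=\Theta(\log^{1/3}n).$$

### 6.1. *Reporting Violated Constraints*

We need two known results. First, $m$ halfspaces in $\mathbb R^3$ can be stored in linear space, in $O(m\log m)$ deterministic time, so that the $\kappa$ halfspaces violated by a point are reported in $O(\log m+\kappa)$ time [1, 10]. Second, in a planar graph with $N$ vertices one can find, in $O(N)$ time, a *separator* of $O(N/\sqrt r)$ vertices whose removal leaves components of size at most $r$ [19].

**LEMMA 6.1.** *There is a deterministic structure that performs the first $t$ insertions in $O((t+1)\log n)$ time and $O(t+\log n)$ space, and permanently* marks *$O(t/\log n)$ of the halfspaces. It answers the following query. Let $x$ satisfy all marked halfspaces and violate $\kappa$ members of $H$. In $O(\log n+\kappa\rho\log\log n)$ time it returns a set of violated halfspaces that includes every facet of $P(H)$ violated by $x$.*

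*Proof.* Divide $H$ according to the binary expansion of $|H|$ into sets $H_i$ of size $2^i$ or $0$. Maintain the polytopes $P(H_i)$ by linear-time merging [11]. This costs $O(\log n)$ per insertion, amortized.

*Block* $\beta$ is the union of the $H_i$ with $\beta\lambda\le i<(\beta+1)\lambda$. It consists of fewer than $\rho$ *pieces*, each made of $\rho^\beta$ consecutively inserted halfspaces. The polytope of a piece is produced during the merging. We keep it, with its hierarchy, while the piece belongs to the block. There are $O(\log n/\log\log n)$ blocks.

Call a block *small* if $\rho^\beta\le\log^8n$. There are $O(1)$ small blocks. Each of their pieces gets a reporting structure, and a query consults them all, in $O(\rho\log\log n+\kappa)$ time. For every other block we store three things.

*Groups.* In the facet graph of each piece, find and mark a separator of size $O(\rho^\beta/\log^4n)$ that leaves components of size at most $\log^8n$. Call these components *groups*, and build a reporting structure for each. This costs $O(\rho^\beta\log\log n)$ per piece, hence $O(\log n)$ per insertion over all blocks.

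*A membership test.* For the indices $i$ of the block, in decreasing order, put
$$Q_i=P(H_i)\cap Q^*_{i+1}.$$
Here $Q^*_{i+1}$ is $Q_{i+1}$ coarsened 70 times, so that $|Q^*_{i+1}|\le|Q_{i+1}|/4$. For the largest index of the block we use $\square$ in its place. Then $|Q_i|\le2^{i+1}$. For each vertex of $Q_i$, store a witness in $Q^*_{i+1}$. By Lemma 2.1(b) this takes $O(2^i)$ time, and it is redone once in $2^i$ insertions.

A witness for $x$ in $Q_i$ gives one in $Q^*_{i+1}$ in constant time. Lemma 2.1(a) then gives either a witness in $Q_{i+1}$ or a violated halfspace of the block.

Choose $g=O(\log\log n)$ so that $g$ coarsenings reduce size by a factor of at least $\log^3n$. Let $A_\beta$ be $Q_{\beta\lambda}$ coarsened $g$ times, and mark its halfspaces. From a witness for $x$ in $A_\beta$, we can decide in $O(g+\lambda)$ time whether $x$ satisfies the whole block.

*A link to the next block.* Let $W_\beta$ be the intersection of $A_\beta$, the separator halfspaces of the block, and $W_{\beta+1}$ coarsened $g$ times. Beyond the last block we use $\square$. Then $|W_\beta|=O(\rho^\beta/\log^3n)$, and $W_\beta$ is defined by marked halfspaces.

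For each vertex of $W_\beta$, store witnesses in $A_\beta$ and in the coarsened $W_{\beta+1}$. The vertex satisfies every separator of the block. So by (F1), the facets of any one piece that it violates lie in a single group, and we store that group too. Descents in the hierarchies provide all this in $O(\rho\log n)$ time per vertex.

Rebuilding $A_\beta$ and $W_\beta$ thus costs $O(\rho^\beta)$. It happens once in $\rho^\beta$ insertions and, together with the new separator, creates $O(\rho^\beta/\log^3n)$ marks. This proves the bounds on insertion time and on marks. The space is linear, since the size bounds are geometric.

Now let $x$ satisfy the marked halfspaces. It lies in every $W_\beta$. The first of these polytopes has polylogarithmic size, so we find a witness there in $O(\log\log n)$ time. From a witness in $W_\beta$, in $O(\log\log n)$ time we test block $\beta$ and obtain a witness in $W_{\beta+1}$. The total is $O(\log n)$.

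At most $\kappa$ blocks fail the test. In such a block, any halfspace violated by $x$ is violated by one of its four witness vertices in $W_\beta$. So we query at most four groups per piece, which takes $O(\rho\log\log n)$ time plus the output size. A facet halfspace of $P(H)$ is also one of the polytope of its piece, so none is missed. ∎

### 6.2. *Sampling*

The next lemma is a second-moment form of the sampling lemma [14, 18].

**LEMMA 6.2.** *Let $\Gamma$ be a fixed set of halfspaces, and let $R$ contain each member of $H$ independently with probability $1/\rho$. If $\operatorname{opt}(\Gamma\cup R)$ violates $\kappa$ members of $H$, then $\mathbf E[\kappa^2]=O(\rho^2)$.*

*Proof.* To a sample $R$ and a pair $\{h,h'\}$ of its violators, associate $R'=R\cup\{h,h'\}$. The outcome $R$ is at most $\rho^2$ times as likely as $R'$.

A given $R'$ arises from at most 16 pairs. Indeed, removing both halfspaces changes the optimum, so one of them, say $h$, lies in a fixed basis of $\Gamma\cup R'$. Removing $h'$ after $h$ also changes the optimum, so $h'$ lies in a fixed basis of $(\Gamma\cup R')\setminus\{h\}$. Hence $\mathbf E\binom\kappa2\le16\rho^2$. ∎

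**THEOREM 6.3.** *For $n$ halfspaces in general position and a fixed bounding box, the three-dimensional online linear programming problem has a Las Vegas solution with $O(\log n)$ expected time per query, $O(\log n)$ expected amortized time per insertion, and $O(n)$ expected space.*

*Proof.* Let $\log^An$ bound the amortized insertion time in Theorem 5.1, where $A$ is an integer constant. For $a=0,\dots,3A$ we construct a structure $\mathcal D_a$ with the following bounds for any fixed sequence of $t\le n$ insertions:

- expected total insertion time $O(t\log n+t\rho^{-a}\log^An)+\log^{O(1)}n$;
- expected space $O(t+t\rho^{-a}\log^An)+\log^{O(1)}n$;
- expected time $O(\log n+s^2)$ for any fixed extended query.

Theorem 5.1 provides $\mathcal D_0$, and $\mathcal D_{3A}$ proves the theorem.

The structure $\mathcal D_{a+1}$ stores $H$ as in Lemma 6.1. Let $\Gamma$ be the set of marked halfspaces. We also maintain five independent samples $R_1,\dots,R_5$ of $H$ at rate $1/\rho$, and store each $\Gamma\cup R_i$ in its own copy of $\mathcal D_a$. These sets only grow and have expected size $O(t/\rho)$. The bounds on insertion time and space follow.

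To answer an extended query with optimum $v$, put $X_1=X$. For $i=1,\dots,5$, use the $i$th copy to compute
$$v_i=\operatorname{opt}(\Gamma\cup R_i\cup X_i),$$
and let $V_i$ be the set that Lemma 6.1 reports for $v_i$. If $V_i$ is empty, then $v_i$ is feasible and equals $v$, so we stop. Otherwise put $X_{i+1}=X_i\cup V_i$.

Fix a basis for $v$ among $X$ and the facets of $P(H)$. If we do not stop, then $v_i\prec v$, so $v_i$ violates a member of this basis. That member lies in $V_i\setminus X_i$. Hence we stop by the fifth iteration.

Let $\kappa_i$ be the number of members of $H$ violated by $v_i$, or zero if iteration $i$ is not reached. The set $\Gamma\cup X_i$ is independent of $R_i$. So Lemma 6.2 gives $\mathbf E[\kappa_i^2]=O(\rho^2)$ and $\mathbf E[\kappa_i]=O(\rho)$. Reporting therefore takes expected time
$$O(\log n+\rho^2\log\log n)=O(\log n).$$
Since optima are unique, the operations sent to a copy do not depend on that copy's own random choices. The call to the $i$th copy thus takes expected time
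$$O\bigl(\log n+\mathbf E[|X_i|^2]\bigr)=O(\log n+s^2+\rho^2)=O(\log n+s^2).$$
The constants grow with $a$, but $a$ is bounded. ∎

The returned optima reveal nothing about the random choices. The bounds therefore also hold when operations are chosen in response to earlier answers.

Part (a) of the following corollary may be compared with the deterministic worst-case bound of $O(\log^3n/\log\log n)$ in [7].

**COROLLARY 6.4.** *For inputs in general position, the following can be done with $O(\log n)$ expected amortized time per insertion.*

(a) *Maintain the largest circle inside a bounded intersection of halfplanes, starting from a given triangle.*

(b) *Maintain a set of points in $\mathbb R^3$ so that membership in its convex hull can be decided in $O(\log n)$ expected time.*

*Proof.* (a) As observed in [7], containment of a circle in a halfplane is a linear constraint on its center and radius. The initial triangle supplies the box.

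(b) Place the origin inside the hull of the first four points, and represent a point $p$ by the halfspace $\{u:u\cdot p\le1\}$. The first four halfspaces have a bounded intersection, which supplies the box. A point $q$ lies in the hull exactly when the maximum of $u\cdot q$ over the intersection is at most 1. ∎

## 7. CONCLUSIONS

With randomization and amortization, online linear programming has the same logarithmic cost per operation in three dimensions as in two. The optimal query time is also attainable deterministically, at the price of slower insertions. We have not tried to reduce the constants, or the exponent in the insertion time of Theorem 5.1; both are large.

Randomness enters only in Section 6.2. Can it be removed there, to give deterministic logarithmic time for both operations? Can the insertion bound be made worst-case? It is also open whether our query algorithm can be adapted to unannounced deletions. The difficulty is that each inscribed polytope is built against all older constraints, so deleting an old halfspace can invalidate the candidate sets of every newer level.
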